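# The Optimal Acceleration Exponent of Inexact Proximal Point Algorithms with Bounded Steps

Claude

*Autonomous unpublished manuscript*

**Abstract** We minimize a $G$-Lipschitz convex function that has a minimizer within distance $R$ of the starting point. Each proximal subproblem is restricted to a ball of radius $r$ and is solved under Rockafellar's relative error criterion with a fixed tolerance $\alpha\in[0,1)$. For large $R/r$, accuracy $\varepsilon\le Gr$ and high dimension, we prove that the optimal number of subproblems is $(R/r)^{\gamma(\alpha)}$ up to logarithmic factors and constants depending on $\alpha$, where
$$\gamma(\alpha)=\frac{2\pi}{3\pi-2\arcsin\alpha}.$$
The exponent increases from the known value $2/3$ at $\alpha=0$ towards $1$. The upper bound is attained by a deterministic method with momentum of fractional order. The lower bound holds for all randomized methods, even with exact function values. For convex $(L_0,L_1)$-smooth functions with relative gradient error $\alpha$ and initial gradient norm at most $G$, the same $\gamma(\alpha)$ is the optimal exponent of $L_1R$, up to logarithmic factors, when $L_0R/L_1\le\varepsilon\le G/L_1$.

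**Keywords** Convex minimization · Proximal point algorithm · Relative error · Acceleration · Oracle complexity

## 1 Introduction

Rockafellar [1] allowed the subproblems of the proximal point algorithm (PPA) to be solved with summable errors, and Güler [2] accelerated the PPA under decaying absolute errors. He and Yuan [3] argued that an accelerated PPA should work with relative errors that do not decay. They achieved this with a criterion that uses exact gradients. We ask how much acceleration is left when the subproblem solver returns only a point with a fixed relative error. For proximal steps of bounded length, we determine the optimal exponent at every tolerance below one.

Section 2 reviews earlier work and describes the results. Section 3 specifies the criterion and the two settings we treat. Section 4 shows how to compute a long proximal step from short ones with almost no loss of relative accuracy. Section 5 presents the accelerated method and its complexity. Section 6 proves the lower bound, and Sect. 7 concludes.

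## 2 Motivation

Consider the problem
$$f^*=\min\{f(x)\mid x\in\mathbb R^n\},\tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ is convex. The starting point is the origin, and we assume that there is a minimizer $x^*$ with $\|x^*\|\le R$. For $\lambda>0$, let $J_\lambda(y)$ and $f_\lambda(y)$ be the minimizer and the minimum of $f+\|\cdot-y\|^2/(2\lambda)$.

The relative criterion of [1] accepts a point $x$ if
$$\|x-J_\lambda(y)\|\le\alpha\|x-y\|.\tag{2}$$
In [1], the tolerances $\alpha$ are summable over the iterations. For problem (1), the criterion of [3] instead asks for a point $z$ such that $x=y-\lambda\nabla f(z)$ satisfies
$$\langle z-x,\nabla f(z)-\nabla f(x)\rangle\le\frac1{2\lambda}\|y-x\|^2.$$
This gives the $O(1/k^2)$ rate with a fixed tolerance. Like the hybrid criteria of [4, 5], it supplies the exact slope of an affine minorant of $f$. Criterion (2) supplies such a slope only up to an angle $\arcsin\alpha$.

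To count subproblems meaningfully, one must limit their difficulty. There are two standard ways to do so.

The first is to bound $\lambda$. Since $\nabla f_\lambda(y)=(y-J_\lambda(y))/\lambda$, this leads to $L$-smooth minimization with Polyak's relative gradient errors [6]. For fixed $\alpha>0$, the bounds in [7, 8] are linear in $LR^2/\varepsilon$, or in the condition number in the strongly convex case. For linear-span methods, Vasin and Gasnikov [9] proved a lower bound with exponent $\pi/(2\pi-2\arcsin\alpha)$.

The second is to restrict each subproblem to a ball of radius $r$, as one does when a local model of $f$ is reliable only there. Carmon et al. [10] showed that $(R/r)^{2/3}$ subproblems are necessary and sufficient, up to logarithms. The accelerated methods in [10, 11] require errors that are a polynomially small fraction of $r$. Perturbations of the basic ball iteration are studied in [12]. The exponent $2/3$ also appears, with exact gradients, in the bound of [13] for the $(L_0,L_1)$-smooth functions of [14, 15].

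Our aim is to solve the second problem for every fixed tolerance. We show that the optimal exponent $\gamma=\gamma(\alpha)$ is given by
$$\frac1\gamma=1+\frac{\arccos\alpha}{\pi}=\frac32-\frac{\arcsin\alpha}{\pi}.\tag{3}$$
More precisely, for $G$-Lipschitz functions in high dimension, large $R/r$ and $\varepsilon\le Gr$, the number of subproblems needed lies between
$$c\,(R/r)^{\gamma}\qquad\text{and}\qquad C\,(R/r)^{\gamma}\ln^9(GR/\varepsilon).$$
The same method solves the first problem with $(LR^2/\varepsilon)^\gamma$ gradient calls, up to logarithms. For fixed $\alpha>0$ this improves the exponent in [7], but it does not meet the lower bound of [9].

Several ingredients are classical. Lemma 5.2 is a finite-horizon inequality of Zames–Falb type [16]. Such inequalities were brought into optimization in [17] and applied to relative errors in [17, 18]. Lemma 5.1 is a simple instance of the Helson–Szegő estimate of the angle between past and future [19]. We use the fractional weights of [20] and anchoring as in [21]. The lower bound modifies Nemirovski's shifted maximum of linear functions [22], with smoothing as in [23] and a random rotation as in [24].

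## 3 The Inexact Criterion

Fix $\alpha\in[0,1)$. The letters $C,c$ denote positive constants that may change from line to line. They depend only on $\alpha$ and are uniform on compact subsets of $[0,1)$. Numbered constants keep their values.

**The inexact criterion with bounded steps**

Given $y\in\mathbb R^n$ and $\lambda>0$, let
$$J_{\lambda,r}(y)=\operatorname{Argmin}\Big\{f(z)+\frac1{2\lambda}\|z-y\|^2\ \Big|\ \|z-y\|\le r\Big\}.$$
The solver may return any $x$ such that
$$\|x-J_{\lambda,r}(y)\|\le\alpha\|x-y\|.\tag{4}$$

We treat two settings together. In both, the errors may be adversarial and the listed constants are known.

**Setting A.** The function $f$ is $G$-Lipschitz, and a call at $(y,\lambda)$ returns a point satisfying (4). Our method can also respect a prescribed bound $\lambda\le\bar\lambda$, where $\bar\lambda=\infty$ is allowed.

**Setting B.** The function $f$ is differentiable, $\|\nabla f(0)\|\le G$, and $f$ is $(L_0,L_1)$-smooth in the sense of [15]:
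$$\|\nabla f(x')-\nabla f(x)\|\le(L_0+L_1\|\nabla f(x)\|)\|x'-x\|\quad\text{if }\|x'-x\|\le1/L_1.\tag{5}$$
Here $L_0>0$ and $L_1\ge0$. A call at $y$ returns $\tilde v$ with $\|\tilde v-\nabla f(y)\|\le\alpha\|\nabla f(y)\|$. We put $r=1/L_1\in(0,\infty]$ and $\bar\lambda=1/L_0$.

We call $g$ a *$\sigma$-estimate* of $v$ if $\|g-v\|\le\sigma\|g\|$. For $\sigma<1$, this implies $(1-\sigma)\|g\|\le\|v\|\le2\|g\|$. Expanding the squares shows that
$$\|\tilde v-v\|\le\alpha\|v\|\quad\Longleftrightarrow\quad\tilde v/(1-\alpha^2)\text{ is an $\alpha$-estimate of }v.\tag{6}$$

We recall some facts about the Moreau envelope; see [25]. The function $f_\lambda$ is convex, has a $1/\lambda$-Lipschitz gradient, and has the same minimizers and minimum as $f$. Also $(f_h)_t=f_{h+t}$, where $f_0=f$. The step length
$$s_\lambda(y)=\|y-J_\lambda(y)\|=\lambda\|\nabla f_\lambda(y)\|$$
is nondecreasing in $\lambda$. The ratio $s_\lambda(y)/\lambda$ is nonincreasing and is at most $\|v\|$ for every $v\in\partial f(y)$. For such $v$ and $0<h\le\lambda$, the definitions give
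$$f(y)-f_\lambda(y)\le\frac\lambda2\|v\|^2,\qquad f_h(y)-f_\lambda(y)\le\frac{s_\lambda(y)^2}{2h},\qquad\frac{s_\lambda(y)^2}{2\lambda}\le f_\lambda(y)-f^*.\tag{7}$$

*Remark 3.1* In Setting A, call a reply *short* if $\|x-y\|\le r/2$. In that case $\|J_{\lambda,r}(y)-y\|<r$, so $J_{\lambda,r}(y)=J_\lambda(y)$ and $(y-x)/\lambda$ is an $\alpha$-estimate of $\nabla f_\lambda(y)$. The reply is always short if $s_\lambda(y)\le(1-\alpha)r/2$.

*Remark 3.2* In Setting B, if $\lambda\le\bar\lambda$ and $s_\lambda(y)\le r$, then (5) at $x=J_\lambda(y)$ gives $\lambda\|\nabla f(y)\|\le3s_\lambda(y)$.

## 4 An Inexact PPA for Long Steps

The method of Sect. 5 controls its proximal step lengths only in mean square, so some steps may exceed $r$. We now compute such steps from the available calls. Since the exponent (3) depends on the tolerance, we cannot afford to multiply the tolerance by a constant.

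Let $F$ be a differentiable convex function, $y\in\mathbb R^n$ and $t>0$. Define
$$\phi(z)=F(z)+\frac1{2t}\|z-y\|^2,\qquad\Psi(z)=F(z)+\frac{1-\alpha^2}{2t}\|z-y\|^2,\qquad w=\nabla F_t(y).$$
The minimizer of $\phi$ is $y-tw$.

**Algorithm 1: An anchored inexact PPA**

**Step 0.** Take $z^0\in\mathbb R^n$.

**Step $k$** ($k\ge0$). Obtain an $\alpha$-estimate $g^k$ of $\nabla F(z^k)$, and set
$$a^k=(z^k-y)/t,\qquad u^k=g^k+a^k,\qquad z^{k+1}=z^k-\tau_ku^k.$$
The step size $\tau_k\in(0,t]$ must satisfy
$$\phi(z^{k+1})\le\phi(z^k)-\tau_k\langle\nabla\phi(z^k),u^k\rangle+\frac{1-\alpha^2}{2}\tau_k\|u^k\|^2.\tag{8}$$

In Setting A, we use $F=f_h$ with $0<h\le t$, and $\tau_k=(1-\alpha^2)h/2$. In Setting B, we use $F=f$, $t\le\bar\lambda$, and
$$\tau_k=\frac{1-\alpha^2}{2}\Big(\frac1t+\frac{\|g^k\|+\|a^k\|}{r}\Big)^{-1}.\tag{9}$$
Inequality (8) follows from the smoothness of $f_h$ in the first case and from (5) in the second.

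**Lemma 4.1** *Let $E_k=\Psi(z^k)-\min\Psi$, $\Sigma_l=\sum_{k<l}\tau_k$ and $\bar g=-\Sigma_l^{-1}\sum_{k<l}\tau_ka^k$, where $l\ge1$. Then*
$$E_l\le e^{-c\Sigma_l/t}E_0+Ct\|w\|^2,\tag{10}$$
$$\sum_{k<l}\tau_k(\|g^k\|+\|a^k\|)^2\le C(\Sigma_l\|w\|^2+E_0),\tag{11}$$
$$\|\bar g-w\|^2\le\alpha^2\|\bar g\|^2+2E_0/\Sigma_l.\tag{12}$$

*Proof* Put $d^k=\nabla\phi(z^k)$. The error condition reads $\|u^k-d^k\|\le\alpha\|u^k-a^k\|$. By (8),
$$\begin{aligned}\frac2{\tau_k}\big(\phi(z^{k+1})-\phi(z^k)\big)&\le\|u^k-d^k\|^2-\|d^k\|^2-\alpha^2\|u^k\|^2\\&\le\alpha^2\|a^k\|^2-\|d^k\|^2-2\alpha^2\langle u^k,a^k\rangle.\end{aligned}$$
Moreover, $\|z^{k+1}-y\|^2-\|z^k-y\|^2\ge-2t\tau_k\langle u^k,a^k\rangle$. Hence
$$\frac2{\tau_k}(E_{k+1}-E_k)\le\alpha^2\|a^k\|^2-\|d^k\|^2.\tag{13}$$
Strong convexity of $\phi$ gives $\|a^k+w\|\le\|d^k\|$. Summing (13) and applying Jensen's inequality to the convex function $a\mapsto\|a+w\|^2-\alpha^2\|a\|^2$ proves (12).

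Next, $\|a^k\|\le\|d^k\|+\|w\|$ implies $\alpha^2\|a^k\|^2\le\alpha\|d^k\|^2+\|w\|^2/(1-\alpha)$. Thus
$$E_{k+1}-E_k\le\tau_k\big(-c\|d^k\|^2+C\|w\|^2\big).$$
Each of $\|a^k\|$, $\|g^k\|$ and $\|\nabla\Psi(z^k)\|$ is at most $C(\|d^k\|+\|w\|)$, so summation gives (11). Strong convexity of $\Psi$ gives $E_k\le Ct(\|d^k\|^2+\|w\|^2)$. Therefore $E_{k+1}\le(1-c\tau_k/t)E_k+C\tau_k\|w\|^2$, which implies (10). □

When $F=f_h$ with $h\ge0$, we have $w=\nabla f_{h+t}(y)$ and
$$\min\Psi=f_{t'}(y),\qquad t'=h+t/(1-\alpha^2).\tag{14}$$
The minimizer $\hat z$ of $\Psi$ satisfies $\|\nabla f_h(\hat z)\|=\|\nabla f_{t'}(y)\|\le\|w\|$. For $h>0$, smoothness and convexity give $E_k\ge\frac h2\|\nabla f_h(z^k)-\nabla f_h(\hat z)\|^2$. Consequently,
$$s_h(z^k)^2\le4hE_k+2h^2\|w\|^2.\tag{15}$$

**Theorem 4.1** *Let $y\in\mathbb R^n$, $0<\lambda\le\bar\lambda$ and $\eta\in(0,1)$, and put $s=s_\lambda(y)$. In either setting, an $(\alpha+\eta)$-estimate of $\nabla f_\lambda(y)$ can be computed, without knowing $s$, using at most*
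$$C\Big(1+\frac{s^2}{r^2}\Big)\Big(\eta^{-2}+\ln\big(2+\lambda G/r\big)\Big)$$
*calls.*

*Proof* We first describe a *sweep*, which has an integer parameter $I\ge0$ and a parameter $K\in[2,\infty]$. For $j=0,\dots,I$, put
$$\lambda_j=2^{j-I}\lambda,\qquad h_j=\lambda_j/K,\qquad t_j=\lambda_j-h_j,$$
and run Algorithm 1 with $F=f_{h_j}$, $t=t_j$ and anchor $y$. The first run starts at $y$, and each later run starts where the previous one ended. Run $j<I$ stops when $\Sigma_l\ge C_1\lambda_j$. Run $I$ stops when $\Sigma_l\ge C_2\lambda/\eta^2$ and outputs $\bar g$.

We will choose $I$ so that
$$\lambda_0\|v\|\le Cs\quad\text{for some }v\in\partial f(y).\tag{16}$$
Let $e_j$ be $\lambda_j$ times the value of $E_0$ in run $j$. By (7), (14) and (16), $e_0\le Cs^2$. In run $j$ we have $\lambda_j\|w\|\le s$. If $C_1$ is large enough, (10) gives $\lambda_jE_l\le e_j/4+Cs^2$ at the end of each run $j<I$.

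From one run to the next, $\Psi$ decreases pointwise and $t'$ doubles. Since $\lambda_j\le t'\le C\lambda$, (7) shows that $\min\Psi$ decreases by at most $Cs^2/\lambda_j$. Hence $e_{j+1}\le e_j/2+Cs^2$, and throughout the sweep
$$\lambda_jE_k\le Cs^2.\tag{17}$$

In the last run, $w=\nabla f_\lambda(y)$ and $s=\lambda\|w\|$. If $C_2$ is large enough, (12) and (17) give $\|\bar g-w\|\le\alpha\|\bar g\|+\eta\|w\|/4$. This implies $\|w\|\le3\|\bar g\|$, so $\bar g$ is an $(\alpha+\eta)$-estimate of $w$. It remains to implement a sweep and count its calls.

*Setting A.* Make one call at $(y,\lambda)$. If the reply is short, we are done by Remark 3.1. Otherwise $s>(1-\alpha)r/2$. Take the least $I$ with $2^{-I}\lambda G\le r$, which ensures (16).

Try sweeps with $K=2,4,8,\dots$, and abandon a sweep at its first reply that is not short. The estimates at $z^k$ use only earlier replies. Thus (15) and (17) give $s_{h_j}(z^k)^2\le Cs^2/K$ at every queried point, and no sweep with $K\ge Cs^2/r^2$ is abandoned. A sweep costs at most $CK(I+\eta^{-2})$ calls. Summing over $K$ gives the bound.

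*Setting B.* Obtain an $\alpha$-estimate $g$ of $\nabla f(y)$. Take $K=\infty$ and the least $I$ with $2^{-I}\lambda\|g\|\le r$. Condition (16) is immediate if $s\ge r$, and follows from Remark 3.2 otherwise.

By (5), the quantity $L_0+L_1\|\nabla f\|$ at most doubles over a distance $r$. Moving from $J_\lambda(y)$ to $y$ gives
$$\lambda\|\nabla f(y)\|/r\le2^{1+s/r}(1+s/r),$$
so $I\le C(1+s/r)$. By (9), (11), (17) and the Cauchy–Schwarz inequality, every initial segment of a run satisfies
$$l\le C\sum_{k<l}\tau_k\Big(\frac1t+\frac{\|g^k\|+\|a^k\|}r\Big)\le C\Big(1+\frac{\Sigma_l}t\Big)\Big(1+\frac sr\Big).$$
The sweep therefore ends after at most $C(1+s/r)(I+\eta^{-2})$ calls. □

The next lemma converts a small value of the envelope into a small value of $f$.

**Lemma 4.2** *There is $c_0>0$ with the following property. If $\varepsilon>0$, $\lambda\le\bar\lambda$ and $s_\lambda(y)\le c_0r$, then $C\ln(2+\lambda G^2/\varepsilon)$ calls suffice to find $x$ with*
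$$f(x)-f^*\le C\big(f_\lambda(y)-f^*\big)+\varepsilon/2.$$

*Proof* In Setting B, take $x=y$ and use (7) and Remark 3.2.

In Setting A, put $s=s_\lambda(y)$ and let $K\ge2$ be an integer. Run $K^2$ steps of Algorithm 1 from $z^0=y$ with $h=\lambda/K$ and $t=\lambda-h$. By (7) and (14), $E_0\le Cs^2/h$. By (10) and (15), $s_h(z^k)\le Cs$, so all replies are short if $c_0$ is small.

Let $y^+$ be the queried point that minimizes $\|g^k\|+\|a^k\|$. By (11),
$$\|\nabla f_h(y^+)\|\le C_3s/\lambda,\qquad\|y^+-y\|\le C_3s,$$
where $C_3\ge1$ is independent of $K$. Choose $K=\lceil2C_3^2\rceil$. Using the convexity of $f_h$ and $f_h(y-tw)\le f_\lambda(y)$, we get
$$s_h(y^+)\le s,\qquad\frac{s_h(y^+)^2}{h}\le\frac{s^2}{2\lambda},\qquad f_h(y^+)\le f_\lambda(y)+\frac{Cs^2}{\lambda}.$$
Repeat with $(y^+,h)$ in place of $(y,\lambda)$ until the parameter is at most $\varepsilon/G^2$. The increases in the envelope value are bounded by a geometric series. The first and third inequalities in (7) complete the proof. □

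## 5 An Accelerated Inexact PPA

For $b\ge0$, define the weights $\beta_j(b)$ by
$$(1-z)^{-b}=\sum_{j\ge0}\beta_j(b)z^j,\qquad\beta_j(b)=\prod_{i=1}^j\frac{i-1+b}{i}.$$

**Algorithm 2: An inexact PPA with fractional momentum**

**Step 0.** Take $y^0\in\mathbb R^n$, $\lambda>0$, an integer $N\ge2$, and numbers $\sigma\ge0$, $\eta>0$ with $\sigma+\eta<1$. Set
$$b=\frac{\arccos(\sigma+\eta)}\pi,\qquad q=1-\frac1N,\qquad\kappa=\frac{\eta\lambda}4,\qquad\mu=\frac1{\kappa N^{1+b}}.\tag{18}$$

**Step $k$** ($k\ge0$). Obtain a $\sigma$-estimate $g^k$ of $\nabla f_\lambda(y^k)$, and set
$$y^{k+1}=qy^k-\kappa\sum_{j=0}^k\beta_j(b)q^jg^{k-j}.\tag{19}$$

For $q\in(0,1)$, let $S$ act on two-sided sequences by $(Sm)^k=m^k-qm^{k-1}$. Its real powers are defined by the binomial series. Each power is *causal*: its value at time $k$ depends only on entries at times up to $k$. Norms and inner products of sequences are those of $\ell^2(\mathbb Z)$.

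The following lemma is the source of the exponent in both the upper and the lower bound.

**Lemma 5.1** *For $|p|\le1/2$ and every square-summable sequence $m$,*
$$\|(S^p)^*m\|=\|S^pm\|,\qquad\langle S^pm,(S^p)^*m\rangle\ge\cos(\pi p)\|S^pm\|^2.$$

*Proof* The Fourier symbol $\chi(\omega)=1-qe^{-i\omega}$ of $S$ has positive real part, so $|\arg\chi|<\pi/2$. The symbols of $S^p$ and its adjoint have the same modulus. Also $\operatorname{Re}\chi^{2p}\ge\cos(\pi p)|\chi|^{2p}$. Both claims follow from Parseval's identity. □

Write $(1-qz)^b=1-\sum_{j\ge1}p_jz^j$ and $\omega_k=\sum_{j\ge k}p_j$. We have $p_1=bq$ and $p_{j+1}=qp_j(j-b)/(j+1)$, so the $p_j$ are positive and decreasing. Evaluating the series and its derivative at $z=1$ gives
$$\sum_{j\ge1}p_j=1-N^{-b},\qquad\sum_{k\ge1}\omega_k=bqN^{1-b}\le N^{1-b}.\tag{20}$$
Furthermore, $\omega_k\le q^k\prod_{j=1}^{k-1}(1-b/j)\le q^kk^{-b}$ and $1-2b\ge2\eta/\pi$. Splitting the following sum at $k=N$ yields
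$$\Omega^2:=N^{2b}\sum_{k\ge1}\omega_k^2\le\frac N{1-2b}+N\le\frac{3N}\eta.\tag{21}$$

**Lemma 5.2** *Let $y^0,\dots,y^T$ be arbitrary points, and set $y^k=y^0$ for $k<0$. Put $v^k=\nabla f_\lambda(y^k)$ and $e^k=y^k-x^*$. Then*
$$\sum_{k=1}^T\big\langle(S^bv)^k,e^k-qe^{k-1}\big\rangle\ge\frac{q\lambda}2\sum_{k=1}^T\|v^k-v^{k-1}\|^2-N^{-b}\langle v^0,e^0\rangle.\tag{22}$$

*Proof* Define the nonnegative numbers
$$F_k=f_\lambda(y^k)-f^*,\qquad D_{i,k}=F_k-F_i-\langle v^i,y^k-y^i\rangle,\qquad D_{i,*}=\langle v^i,e^i\rangle-F_i.$$
Then $\langle v^i,e^k\rangle=F_k-D_{i,k}+D_{i,*}$ and $D_{k,k}=0$. By (20), the left side of (22) equals
$$\begin{aligned}&N^{-b}\sum_{k=1}^T(F_k-qF_{k-1})+q\sum_{k=1}^TD_{k,k-1}\\&\quad+\sum_{k=1}^T\sum_{i<k}p_{k-i}(D_{i,k}-qD_{i,k-1})+\frac1N\sum_{k=1}^T\Big(D_{k,*}-\sum_{i<k}p_{k-i}D_{i,*}\Big).\end{aligned}$$

The first term is at least $-N^{-b}F_0$. In the second, smoothness and convexity give $D_{k,k-1}\ge\frac\lambda2\|v^k-v^{k-1}\|^2$.

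In the third term, fix $i$. The sum over $k$ starts at $\max(i,0)+1$, and $D_{i,\max(i,0)}=0$. Since $p_j\ge qp_{j+1}$, all remaining $D_{i,k}$ have nonnegative coefficients. The third term is therefore nonnegative.

In the fourth term, each $D_{i,*}$ with $i\ge1$ has a nonnegative coefficient. The indices $i\le0$ contribute $-N^{-1}\sum_{k=1}^T\omega_kD_{0,*}\ge-N^{-b}D_{0,*}$. Since $F_0+D_{0,*}=\langle v^0,e^0\rangle$, (22) follows. □

**Lemma 5.3** *Put $W=\|\nabla f_\lambda(y^0)\|+\mu\|y^0\|$. There is an absolute constant $C_0\ge1$ such that, for every integer $T\ge N/\eta$, Algorithm 2 satisfies*
$$\sum_{k=0}^{T-1}\big(\|g^k\|+\mu\|y^k\|\big)^2\le C_0\Big(\frac{NW^2}{\eta^3}+\frac{T\mu^2R^2}{\eta^2}\Big).\tag{23}$$

*Proof* All constants in this proof are absolute. Use the notation of Lemma 5.2. Define
$$m^k=\sum_{j=0}^{k-1}\beta_j(b)q^jg^{k-1-j}\quad(1\le k\le T),$$
and $m^k=0$ otherwise. Let $\xi=S^bm$ and $\zeta=(S^b)^*m$. By causality, $\xi^k=0$ for $k\le0$, $\xi^k=g^{k-1}$ for $1\le k\le T$, and $\zeta^k=0$ for $k>T$. Put
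$$X=\|\xi\|=\|\zeta\|,\qquad Y^2=\sum_{k=1}^T\|v^k-v^{k-1}\|^2.$$
The symbol of $S$ has modulus at least $1/N$, so $\|m\|\le N^bX$.

Let $v_+$ equal $v$ on $\{1,\dots,T\}$ and vanish elsewhere. For these indices,
$$\|v^k-\xi^k\|\le\sigma\|\xi^k\|+\|v^k-v^{k-1}\|.$$
Hence $\|v_+\|\le2X+Y$. By Lemma 5.1 and $\cos(\pi b)=\sigma+\eta$,
$$\langle S^bv_+,m\rangle=\langle\xi,\zeta\rangle+\sum_{k=1}^T\langle v^k-\xi^k,\zeta^k\rangle\ge\eta X^2-XY.\tag{24}$$

For $1\le k\le T$, we have
$$e^k-qe^{k-1}=-\kappa m^k-x^*/N,\qquad(S^bv)^k=(S^bv_+)^k-\omega_kv^0.$$
Moreover,
$$\sum_{k=1}^T(S^bv)^k=\sum_{i=1}^T(N^{-b}+\omega_{T-i+1})v^i-\sum_{k=1}^T\omega_kv^0.$$
By (20) and (21), this vector has norm at most $N^{-b}\big[(\sqrt T+\Omega)(2X+Y)+N\|v^0\|\big]$.

Substitute these relations into (22) and divide by $\kappa$. Using (24) and $q\lambda/(2\kappa)\ge1/\eta$, we obtain
$$\eta X^2-XY+\frac{Y^2}\eta\le\Omega\|v^0\|X+\mu R(\sqrt T+\Omega)(2X+Y)+N\mu\|v^0\|(\|y^0\|+2R).$$
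The left side is at least $\frac\eta2(X^2+Y^2)$. Since $\Omega^2\le3N/\eta\le3T$, Young's inequality gives
$$X^2\le C\big(NW^2\eta^{-3}+T\mu^2R^2\eta^{-2}\big).$$

Finally, $\sum_{k<T}\|g^k\|^2\le X^2$. The identity $y^k=q^ky^0-\kappa(S^{-1}m)^k$ gives
$$\mu\Big(\sum_{k=0}^{T-1}\|y^k\|^2\Big)^{1/2}\le\sqrt N\,W+\mu\kappa N^{1+b}X=\sqrt N\,W+X.$$
This proves (23). □

We now restart Algorithm 2 with increasing proximal parameters.

**Theorem 5.1** *Let $0<\varepsilon<GR$, and put*
$$\Theta=1+\frac Rr+\frac{R^2}{\bar\lambda\varepsilon},\qquad\ell=\ln\Big(e+\Theta+\frac{GR}\varepsilon\Big).$$
*In either setting, a deterministic method finds $x$ with $f(x)-f^*\le\varepsilon$ using at most $C\,\Theta^{\gamma(\alpha)}\ell^9$ calls and no function values.*

*Proof* Set $\eta=(1-\alpha)/(4\ell)$ and $\sigma=\alpha+\eta$, and define $b$ by (18). Let $N\ge2$ be the least integer with $N^{1+b}\ge C_4\Theta/\eta^3$, and let $T=\lceil64C_0N/\eta^3\rceil$. We will choose a small constant $c_1$ first and a large constant $C_4$ afterwards.

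Start with $z=0$ and $\mu=G/R$. Always take $\lambda=4/(\eta\mu N^{1+b})$, in accordance with (18). While $\mu>c_1\eta^2\varepsilon/R^2$, perform the following stage.

1. Run $T$ steps of Algorithm 2 from $y^0=z$, computing each $g^k$ by Theorem 4.1.
2. Replace $z$ by a point $y^k$, $k<T$, that minimizes $\|g^k\|+\mu\|y^k\|$.
3. Halve $\mu$, and hence double $\lambda$.

After the last stage, apply Lemma 4.2 to $(z,\lambda)$.

We always have $\mu\ge c_1\eta^2\varepsilon/(2R^2)$. For $C_4\ge8/c_1$, it follows that
$$\lambda\le R^2/(\Theta\varepsilon)\le\bar\lambda.\tag{25}$$

We claim that, initially and after every stage,
$$W:=\|\nabla f_\lambda(z)\|+\mu\|z\|\le8\sqrt{C_0}\,\mu R/\eta.\tag{26}$$
Initially $W\le G=\mu R$. If (26) holds before a stage, then by (23) the selected point satisfies
$$\|\nabla f_\lambda(y^k)\|+\mu\|y^k\|\le W/4+2\sqrt{C_0}\,\mu R/\eta\le4\sqrt{C_0}\,\mu R/\eta.$$
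Doubling $\lambda$ and halving $\mu$ do not increase the left side. This proves the claim.

At termination, convexity and (26) give
$$f_\lambda(z)-f^*\le W(W/\mu+R)\le Cc_1\varepsilon,\qquad s_\lambda(z)\le\lambda W\le\frac{CR}{\eta^2N^{1+b}}\le\frac{Cr}{C_4}.$$
For small $c_1$ and large $C_4$, Lemma 4.2 returns a point with error at most $\varepsilon$. By (25), it uses at most $C\ell$ calls.

We now count the calls in the stages. By (23) and (26), each stage satisfies
$$\sum_{k<T}\frac{s_\lambda(y^k)^2}{r^2}\le\frac{4\lambda^2}{r^2}\sum_{k<T}\|g^k\|^2\le CT\Big(\frac{R}{r\eta^2N^{1+b}}\Big)^2\le CT.$$
Also $\lambda G/r\le GR/\varepsilon$ by (25). Theorem 4.1 therefore bounds the cost of a stage by $CT\ell^2\le CN\ell^5$. There are at most $C\ell$ stages.

Finally, (3) gives $1/(1+b)\le\gamma(\alpha)+C\eta$, and $\eta\ln\Theta\le1$. Hence $N\le C\ell^3\Theta^{\gamma(\alpha)}$, and the bound follows. □

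*Remark 5.1* For an $L$-smooth convex function, use Setting B with $L_0=L$, $L_1=0$ and $G=LR$. For $\varepsilon<LR^2$, the bound is $C(LR^2/\varepsilon)^{\gamma(\alpha)}\ln^9(e+LR^2/\varepsilon)$ gradient calls. The exponent is below one for every $\alpha<1$.

## 6 Optimality of the Exponent

In this section, each call at $y$ also reveals $f(y)$. A method may be randomized and may choose its queries and proximal parameters by arbitrary measurable rules.

Fix an integer $m\ge2$, and define $\vartheta\in[0,1/2)$ by
$$\sin(\pi\vartheta)=\alpha\sqrt{1-1/m}.$$
Let $B$ be the lower triangular $m\times m$ matrix with entries $B_{ji}=\beta_{j-i}(\vartheta)$, and let $B_i$ be its $i$th column. Since $\beta_j(\vartheta)\le(j+1)^{\vartheta-1}$,
$$1\le\|B_i\|\le A:=\Big(\sum_{j\ge0}\beta_j(\vartheta)^2\Big)^{1/2}\le C.$$
Put $d_i=5A(m+1-i)$ and $\bar R=5Am^2$. For a matrix $U=(u_1,\dots,u_m)\in\mathbb R^{n\times m}$ with orthonormal columns, define
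$$\psi(x)=\max\Big\{0,\ \max_{1\le i\le m}\big(d_i-\langle UB_i,x\rangle\big),\ 2A(\|x\|-\bar R)\Big\}.\tag{27}$$
This function is convex and $2A$-Lipschitz.

Concavity gives $1+\vartheta/j\ge(1+1/j)^\vartheta$. With $\mathbf 1=(1,\dots,1)^T$, we therefore have
$$\langle B_i,\mathbf 1\rangle=\prod_{j=1}^{m-i}(1+\vartheta/j)\ge(m+1-i)^\vartheta.$$
Thus $\psi$ attains its minimum $0$ at $x^*=5Am^{1-\vartheta}U\mathbf 1$. Since $\pi\vartheta\ge\arcsin\alpha-C/m$,
$$\|x^*\|=5Am^{3/2-\vartheta}\le Cm^{1/\gamma(\alpha)}.\tag{28}$$

The next lemma shows that an error of relative size $\alpha$ can conceal every column of $U$ beyond the last active linear piece. For a vector, a subscript such as $\le t$ means that all other coordinates are set to zero.

**Lemma 6.1** *Suppose that $x=y-\tau v$, where $\tau\ge0$, $v\in\partial\psi(x)$ and $\|x-y\|\le1$. Write $v=-UB\xi+\nu x$, where $\xi\ge0$ and $\nu\ge0$ vanish on the inactive pieces of (27). Let $t$ be the largest index with $\xi_t>0$, or $t=0$ if $\xi=0$. Define*
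$$\tilde v=\frac{-U(B\xi)_{\le t}+\nu y}{1+\tau\nu}.\tag{29}$$
*Then the following statements hold.*

(i) $\|\tilde v-v\|\le\alpha\|v\|$.

(ii) *If $\|(U^Ty)_{\ge k}\|\le1$ for some $k\in\{1,\dots,m\}$, then $t\le k$, and $\psi\ge d_k-2A$ on the unit ball around $y$.*

(iii) *If $\|y\|>4\bar R$, then $t=0$, and $\psi\ge2A\bar R$ on the unit ball around $y$.*

*Proof* Extend $\xi$ by zero to a two-sided sequence. The sequence $(S^{-\vartheta})^*\xi$ vanishes beyond $t$. Lemma 5.1 and the Cauchy–Schwarz inequality give
$$\|(S^{-\vartheta}\xi)_{\le t}\|\ge\cos(\pi\vartheta)\|S^{-\vartheta}\xi\|.$$
Discard the coordinates beyond $m$ on the right, and let $q\uparrow1$. It follows that
$$\|(B\xi)_{>t}\|\le\sin(\pi\vartheta)\|B\xi\|.\tag{30}$$

If $\nu>0$, then $\|x\|\ge\bar R$. Active linear pieces are nonnegative, and $B\xi\ge\xi\ge0$ coordinatewise. In this case, therefore,
$$\langle UB\xi,x\rangle\le5Am\sum_i\xi_i\le5Am^{3/2}\|B\xi\|\le m^{-1/2}\|B\xi\|\|x\|.$$
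Expanding $\|v\|^2$ gives $\|v\|\ge\sqrt{1-1/m}\,\|B\xi\|$, which also holds when $\nu=0$. Since $v=(-UB\xi+\nu y)/(1+\tau\nu)$, statement (i) follows from (30).

For (ii), note that $B_i$ is supported on indices at least $i$. On the unit ball around $y$, each piece with $i\ge k$ differs from $d_i$ by at most $2A$. Piece $k$ is thus at least $d_k-2A$, while all later pieces are at most $d_k-3A$.

For (iii), the unit ball around $y$ lies in $\{\|x\|>3\bar R\}$. There the radial piece exceeds both $2A\bar R$ and $5Am+A\|x\|$, and the latter bounds every linear piece. □

**Theorem 6.1** *Let $\varrho=r$ in Setting A. In Setting B, assume $L_1>0$ and let*
$$\varrho=\frac2{L_1}\ln\Big(2+\frac{2GL_1}{L_0}\Big).$$
*Suppose that $N$ is an integer with $1\le N\le c(R/\varrho)^{\gamma(\alpha)}$ and that $n\ge CN^6$. For every randomized method making at most $N$ calls, there are an admissible $G$-Lipschitz function $f$, with a minimizer of norm at most $R$, and an admissible oracle such that the output $\hat x$ satisfies*
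$$f(\hat x)-f^*>NG\varrho$$
*with probability at least $1/2$.*

*Proof* Take $m=2N$. After rescaling the variable and the function values, we may assume that $\varrho=1$ and $G=2A$. By (28), $\|x^*\|\le R$ if $c$ is small.

*The instance in Setting A.* Take $f=\psi$. By its optimality condition, $x=J_{\lambda,1}(y)$ satisfies the hypotheses of Lemma 6.1. The oracle returns $y-\tau\tilde v/(1-\alpha^2)$. This reply satisfies (4) by Lemma 6.1(i) and (6).

*The instance in Setting B.* Take
$$f(y)=\min_x\{\psi(x)+\Phi(y-x)\},\qquad\Phi(z)=\frac{2L_0}{L_1^2}\Big(\cosh\frac{L_1\|z\|}2-1\Big).$$
Then $f$ is convex and differentiable, with $f^*=f(x^*)=0$. If $x$ attains the minimum and $z=y-x$, then
$$v:=\nabla f(y)=\nabla\Phi(z)\in\partial\psi(x).$$
Thus $\|v\|\le G$, and $z$ is a nonnegative multiple of $v$ with $\|z\|\le(2/L_1)\operatorname{arsinh}(GL_1/L_0)\le1$. Lemma 6.1 applies, and the oracle returns $\tilde v$.

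To verify (5), observe that $0\prec\nabla^2\Phi\preceq\frac12(L_0+L_1\|\nabla\Phi\|)I$. Let $z',v'$ correspond to another point $y'$. Use the monotonicity of $\partial\psi$, and integrate the Hessian of the conjugate $\Phi^*$ along the segment from $v$ to $v'$. This gives
$$\langle v'-v,y'-y\rangle\ge\langle v'-v,z'-z\rangle\ge\frac{2\|v'-v\|^2}{L_0+L_1\|v\|+L_1\|v'-v\|}.$$
When $\|y'-y\|\le1/L_1$, inequality (5) follows.

*The information available to the method.* In both settings, rotational symmetry lets us choose $\xi,\nu,\tau$ as measurable functions of $U^Ty$, $\|y\|$ and $\lambda$. The value $f(y)$ also depends only on these data.

Draw $U$ uniformly at random and condition on the method's random seed. Assume that it makes exactly $N$ calls, at $y_1,\dots,y_N$, and write $y_{N+1}=\hat x$. Consider a modified run in which call $k$ uses $\min(t,k)$ in place of $t$ in (29).

In this run, define $V_k=\operatorname{span}\{w_j,u_j\mid j<k\}$. Using only $V_k$ and $y_k$, choose a unit vector $w_k\perp V_k$ such that $y_k\in V_k+\mathbb Rw_k$. By induction, the data
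$$(u_j,\ U^Tw_j),\qquad j<k,\tag{31}$$
determine the first $k-1$ replies. They therefore also determine $y_k$, $V_k$ and $w_k$.

The data (31) do not change if $U$ is multiplied on the left by an orthogonal map fixing $V_k$ pointwise. The conditional distribution of $U$ is invariant under these maps, so
$$\mathbb E\|U^Tw_k\|^2\le\frac m{n-2m}.$$
Let $Q=(w_1,\dots,w_{N+1})$, which has orthonormal columns. Our assumption on $n$ ensures that $n\ge2m+128m^2\bar R^2$. By Markov's inequality, with probability at least $1/2$,
$$\|U^TQ\|_F\le\frac1{8\bar R}.\tag{32}$$

Assume (32). Write $y_k=Qa+Ua'$, where $a'$ is supported on indices below $k$. Expanding the square gives $\|a\|\le2\|y_k\|$, and hence
$$\|(U^Ty_k)_{\ge k}\|\le\frac{\|y_k\|}{4\bar R}.$$
Thus either (ii) or (iii) of Lemma 6.1 applies to each $y_k$. In particular, $t\le k$ at every call, so the modified run coincides with the true run.

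For $k=N+1$, the same statements show that $\psi\ge5AN-2A\ge3AN$ on the unit ball around $\hat x$. In both settings, this gives $f(\hat x)\ge3AN>NG\varrho$. Averaging over the seed and over $U$ yields a fixed $U$ with the asserted property. □

Theorems 5.1 and 6.1 give our main conclusion.

**Corollary 6.1** *Fix $\alpha\in[0,1)$. Let $\mathcal N$ be the least number of calls with which a randomized method can guarantee accuracy $\varepsilon$ with probability $2/3$, for all admissible instances in every dimension.*

(i) *In Setting A with $\bar\lambda=\infty$, if $R\ge Cr$ and $0<\varepsilon\le Gr$, then*
$$c\Big(\frac Rr\Big)^{\gamma(\alpha)}\le\mathcal N\le C\Big(\frac Rr\Big)^{\gamma(\alpha)}\ln^9\frac{GR}\varepsilon.$$

(ii) *In Setting B with $L_1>0$, if $L_1R\ge C\ln(2+2GL_1/L_0)$ and $L_0R/L_1\le\varepsilon\le G/L_1$, then*
$$c\Big(\frac{L_1R}{\ln(2+2GL_1/L_0)}\Big)^{\gamma(\alpha)}\le\mathcal N\le C(L_1R)^{\gamma(\alpha)}\ln^9\frac{GR}\varepsilon.$$

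*Remark 6.1* We have $\gamma(\alpha)=\frac23+\frac{4\alpha}{9\pi}+O(\alpha^2)$. In case (i), let $R/r\to\infty$ with $\alpha\le1/2$ and $\ln(GR/\varepsilon)=O(\ln(R/r))$. Then the complexity $(R/r)^{2/3}$ is retained up to logarithmic factors if and only if
$$\alpha=O\Big(\frac{\ln\ln(R/r)}{\ln(R/r)}\Big).$$

## 7 Conclusions

For Lipschitz convex minimization in high dimension with bounded proximal steps, Rockafellar's relative criterion with tolerance $\alpha<1$ has the optimal exponent $2\pi/(3\pi-2\arcsin\alpha)$. Every such tolerance permits a number of subproblems that is sublinear in $R/r$, up to logarithms. Every fixed positive tolerance also has a polynomial cost compared with exact solutions.

The lower bound concerns criterion (4) and relative gradient errors. It does not apply to solvers that also supply exact subgradients, such as those in [3–5]. We have not optimized the logarithmic factors. For ordinary $L$-smooth minimization, Remark 5.1 leaves a gap to the lower bound of [9], and we do not determine the optimal exponent there.
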